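# The Value of Lower Quantiles in Multi-Level Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail quantiles of simulated losses are expensive to optimize. Wang, Ng and Haskell proposed to model cheaper, lower quantiles alongside the target, using the fact that quantile surfaces cannot cross. We determine what this idea is worth. For any Hölder smoothness $s$, any set of modelled levels and every instance satisfying a regularity condition, we characterize the number of runs needed to certify a near-optimal design, up to logarithmic factors (for separated levels) and a constant factor in the tolerance. One algorithm attains this number without knowing the noise distribution. No link between levels is assumed other than their order. The characterization has a threshold at $s=2$. If $s\le2$, modelling lower levels saves nothing. If $s>2$, it can divide the budget by $1/p$, where $p$ is the target tail probability, and under a standard tail condition this is the largest possible saving. With $m$ levels, the best worst-case overhead is $p^{-1/m}$, attained by geometrically spaced tail probabilities.

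## 1 Introduction

Decisions that must guard against rare losses are often judged by a tail quantile, or Value-at-Risk. Let $L(x)$ be the random loss returned by one simulation run at the design $x\in\mathcal X=[0,1]^d$. We index its quantiles by their tail probabilities:
$$Q(x,u)=\inf\{y:\mathbb P(L(x)\le y)\ge1-u\},\qquad0<u<1 .$$
For a small $p$, the problem is to find
$$v^*=\min_{x\in\mathcal X}Q(x,p)\tag{1}$$
and a design that nearly attains it.

### 1.1 Motivation

About $1/p$ runs are needed before $Q(x,p)$ can be bounded from above at even one design. Wang, Ng and Haskell (2019) therefore fit a joint metamodel to several quantile levels and search the cheap levels first. One of their arguments is particular to quantiles. A design whose median exceeds the best tail quantile found so far cannot be optimal, however the two surfaces are related. They give a consistency theorem and report large savings in experiments.

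This leaves three questions open. First, how many runs does (1) require? Second, does a model of the lower levels reduce that number? A single-level method sees the same outputs and can also use a sample median as a lower bound, so the answer could be no. Third, how many levels should be modelled, and which ones? We answer all three for procedures that must certify their output.

### 1.2 Literature Review

Chen and Kim (2016) developed stochastic kriging for quantiles, and Wang, Ng and Haskell (2019) extended it to several non-crossing levels. Zhu, Hale and Zhou (2016) also raise the risk level during the search. Hu, Song and Fu (2023) analyze local search. For finitely many designs, near-optimal or asymptotically optimal quantile selection is available (Howard and Ramdas 2022; Agrawal, Koolen and Juneja 2020). On a continuous domain, the closest guarantee is that of Torossian, Garivier and Picheny (2019). They give upper bounds for a single level, using confidence bounds that are constant on cells.

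Instance-dependent theory is better developed for deterministic responses and means. Bachoc, Cesari and Gerchinovitz (2021) characterize certified Lipschitz optimization. De Montbrun and Gerchinovitz (2024) allow fidelities with known two-sided errors, and Zhao (2026) obtains matching bounds under Gaussian noise. Wang, Balakrishnan and Singh (2018) give local minimax rates for higher smoothness under a condition on level sets. In these problems, upper and lower confidence bounds cost the same. For a tail quantile their costs can differ by a factor $1/p$, and this asymmetry drives our results. We know of no earlier instance-optimal bound for (1), and of no earlier proof that modelling several levels is necessary.

Several of our tools are known. Optimistic search on a tree is surveyed by Munos (2014). Our counting argument is the primal–dual argument for covering problems of Bar-Yehuda and Even (1981). The change of measure follows Kaufmann, Cappé and Garivier (2016). The threshold at $s=2$ reflects the classical saturation of positive approximation operators (Korovkin 1960).

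### 1.3 Illustration & Contributions

Suppose that a few runs at each grid point show that the target quantile is large there. To carry these lower bounds between grid points, one needs interpolation with nonnegative weights, which is accurate only to second order. Higher-order interpolation has negative weights, so it also needs upper bounds, at about $1/p$ runs each.

A smooth median surface avoids this difficulty. It can be bounded cheaply from both sides, interpolated to full order, and only then compared with the target. Table 1 shows the effect on the two landscapes of Section 6.

**Table 1.** Optimal number of runs, up to logarithms, when the tolerance is comparable to the noise scale.

| Landscape | Target level only | Median and target |
|---|---|---|
| $M$ local minima, $s>2$ | $M/p$ | $1/p+M$ |
| Plateau of $M$ resolution cells, any $s$ | $1/p+M\,p^{-(1-2/s)_+}$ | $1/p+M$ |

Our contributions are as follows.

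1. We define a *screening cost* by one inequality involving two spatial scales. We prove that it bounds from below the budget of every valid procedure, on every regular instance (Theorem 5.4(i)).
2. We give one algorithm that attains this cost on all regular instances (Theorem 5.4(ii)).
3. We determine the value of lower levels (Theorem 5.6). They have none if $s\le2$. If $s>2$, the worst-case price of a level set is the largest ratio between its consecutive tail probabilities.

Section 2 fixes the setting and recalls two tools. Section 3 defines the screening cost, and Section 4 presents the algorithm. Section 5 states the main theorems, Section 6 solves two examples, and Section 7 concludes. All proofs are in the appendices.

## 2 A Review of Quantile Estimation and Interpolation Basics

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The set $B(x,r)$ is the closed $\|\cdot\|$-ball in $\mathcal X$, so $B(x,1)=\mathcal X$. Fix $s>0$ and $H>0$, and put
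$$\beta=\min\{s,2\}.$$
The seminorm $[f]_s$ is the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of the partial derivatives of $f$ of order $\lceil s\rceil-1$.

An *instance* is a Markov kernel $P=(P_x)_{x\in\mathcal X}$, where $P_x$ is the law of $L(x)$. A *level set* $\mathcal A$ consists of tail probabilities $1/2\ge p_1>\dots>p_m=p$. With $p_0=1$, define
$$v_l=Q(\cdot,p_l),\qquad\tau_l=\sqrt{p_l},\qquad G(\mathcal A)=\max_{1\le l\le m}\frac{p_{l-1}}{p_l},\qquad\gamma=\min_{1\le l\le m}\Big(1-\frac{p_l}{p_{l-1}}\Big).$$
The surfaces satisfy $v_1\le\dots\le v_m$ automatically. The *model* $\mathcal P(\mathcal A)$ contains all instances with $[v_l]_s\le H$ for $l=1,\dots,m$. It imposes nothing else.

A procedure chooses designs sequentially, possibly at random, and each run returns a fresh draw from $P_x$. After $T\ge1$ runs it may stop and report $(\hat x,\hat v)$. It is *$(\varepsilon,\delta)$-valid for $\mathcal A$* if, on every instance of $\mathcal P(\mathcal A)$, the probability that it stops with a report violating
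$$\hat v-\varepsilon\le v^*\le v_m(\hat x)\le\hat v\tag{2}$$
is at most $\delta$. We take $0<\delta\le1/4$.

Sampling errors are simplest on the square-root scale. Put $R(x,\tau)=Q(x,\tau^2)$ for $0<\tau<1$, with $R=+\infty$ for $\tau\le0$ and $R=-\infty$ for $\tau\ge1$. Let $\hat R(\tau)$ be the same quantity for the empirical law of $n$ runs at $x$. The following is a form of the binomial bounds of Okamoto (1959).

**Lemma 2.1.** *For any law $P_x$, any $\tau\in(0,1)$ and any $t>0$, each of the events $\hat R(\tau)>R(x,\tau-t)$ and $\hat R(\tau)<R(x,\tau+t)$ has probability at most $e^{-nt^2}$.*

A *cell* of depth $i$ is a closed dyadic subcube of $\mathcal X$ with side $2^{-i}$. Its *nodes* are the $n_0=(\lceil s\rceil+1)^d$ points of the equally spaced tensor grid that includes its vertices. Let $\Pi_S$ denote tensor polynomial interpolation at the nodes of a cell $S$. Let $I_S$ denote multilinear interpolation at its vertices. On $S$, the weights of $I_S$ are nonnegative and sum to one.

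**Lemma 2.2.** *There is $C_1=C_1(d,s)\ge1$ with the following property. Let $S'\subseteq S$ be cells with sides $h\le r$, and let $[f]_s\le H$. Let $\hat f=\Pi_Sy$, where $|y-f|\le A$ at the nodes of $S$. Then*
$$\big|\hat f+I_{S'}(f-\hat f)-f\big|\le C_1(h/r)^\beta(Hr^s+A)\quad\text{on }S'.$$

## 3 Screening Cost for Non-Crossing Quantiles

### 3.1 Regular Instances

Validity is required on the whole model. We measure the number of runs on instances that satisfy the following assumption, and we call them *regular*. Fix $\kappa\ge1$ and let $\mathcal I=[p/4,3/4]$. The constant $\eta=\eta(d,s,\kappa)\in(0,1/4]$ is chosen in Appendix E.

**Assumption 3.1.** *For all $x,x'\in\mathcal X$ and $u,u'\in\mathcal I$:*

*(i) $P_x$ has no atoms, and $Q(x,\cdot)$ is continuous on $\mathcal I$.*

*(ii) If $u<u'$, then $Q(x,u)-Q(x,u')\le\kappa\,[Q(x',u)-Q(x',u')]$.*

*(iii) $[Q(\cdot,u)]_s\le\eta H$ and $|Q(x,u)-Q(x',u')|\le\eta H$.*

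Part (ii) bounds the heteroscedasticity. It holds for $L(x)=f(x)+g(x)\xi$ with any noise $\xi$, provided that $0<\max g\le\kappa\min g$. Part (iii) says that $H$ bounds the smoothness and the range with a constant margin. Some margin is customary in instance-wise lower bounds (Bachoc, Cesari and Gerchinovitz 2021).

A regular instance belongs to $\mathcal P(\mathcal A)$ for every $\mathcal A$ with target $p$, so different level sets can be compared on it. We assume no moments, no density bounds, and nothing about the shape or number of local minima.

From now on, $C$ denotes positive constants that depend only on $d,s,\kappa$.

### 3.2 A Two-Scale Screening Condition

By Lemma 2.1, the confidence limits that $n$ runs provide for $v_l(x)$ are essentially
$$\underline v_l(x,n)=\begin{cases}R(x,\tau_l+n^{-1/2}),&n\ge64,\\-\infty,&\text{otherwise,}\end{cases}\qquad\overline v_l(x,n)=\begin{cases}R(x,\tau_l-n^{-1/2}),&n\ge4/p_l,\\+\infty,&\text{otherwise.}\end{cases}$$
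Both are nondecreasing in $l$, and both move toward $v_l$ as $n$ grows. When finite, they are surfaces $Q(\cdot,u)$ with $u\in\mathcal I$. We describe an allocation of runs by a finite Borel measure $\mu$ on $\mathcal X$.

**Definition 3.2.** Let $P$ be regular, $0<\varepsilon\le\eta H$, $c=v^*-\varepsilon$ and $D\ge1$. The measure $\mu$ *$D$-screens* $x$ if there are a level $l$ and radii $0<h\le r\le1$ such that
$$D\,\big[\underline v_l\big(x,\mu(B(x,h))\big)-c\big]\ \ge\ \Big(\frac hr\Big)^{\beta}\max\Big\{Hr^s,\ \overline v_l\big(x,\mu(B(x,r))\big)-c\Big\}.\tag{3}$$
It is *$D$-admissible at $\varepsilon$* if it $D$-screens every $x\in\mathcal X$ and
$$\overline v_m(x,\mu(\mathcal X))\le v_m(x)+\varepsilon\quad\text{for some }x.\tag{4}$$
Let $\mathcal C^D_{\mathcal A}(\varepsilon)$ be the infimum of $\mu(\mathcal X)$ over such measures. We omit $D$ when it equals one, and call $\mathcal C_{\mathcal A}(\varepsilon)$ the **screening cost**.

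In (3), two-sided information at the coarse scale $r$ bounds the curvature of level $l$. One-sided information at the fine scale $h$ then shows that this level, and hence the target, lies above $c$. Condition (4) pays for an upper bound at a single design.

Condition (4) forces $\mu(\mathcal X)\ge4/p$. By Assumption 3.1(iii), it therefore implies
$$\overline v_l(x,\mu(\mathcal X))-c\le2\eta H\le H\quad\text{for all }x,l.\tag{5}$$
The screening cost is finite. Indeed, both confidence limits converge uniformly to $v_m$ by Assumption 3.1(i)–(ii). A large multiple of Lebesgue measure is thus admissible, with $l=m$, $r=1$ and $Hh^\beta=\varepsilon/2$.

The next lemma moves an admissible measure onto cells and shows that $D$ matters little.

**Lemma 3.3.** *(i) Let $\mu$ be $D$-admissible at $\varepsilon$, let $0<\theta\le1/2$, and let the integer $J$ satisfy $H2^{-J\beta}\le\theta\varepsilon$. There are numbers $n(S)\ge0$, indexed by the cells of depth at most $J$, with*
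$$n(\mathcal X)=\mu(\mathcal X),\qquad\sum_Sn(S)\le C_{D,\theta}(J+1)\mu(\mathcal X),$$
*for which the following holds. For each cell $F$ of depth $J$ and each $x\in F$, there are a level $l$ and cells $F\subseteq S'\subseteq S$, with sides $h\le r$, such that $(h/r)^\beta\le\theta$, $\Delta:=\underline v_l(x,n(S'))-c\ge0$, and*
$$(h/r)^\beta\max\{Hr^s,\ \overline v_l(x,n(S))-c\}\le\theta(\Delta+\varepsilon).\tag{6}$$

*(ii) For $\varepsilon\le\eta H/2$, we have $\mathcal C_{\mathcal A}(2\varepsilon)\le C_D\log(H/\varepsilon)\,\mathcal C^D_{\mathcal A}(\varepsilon)$.*

*The constants depend only on $d$, $s$ and their subscripts.*

## 4 Multi-Level Multi-Scale (MLMS) Algorithm

### 4.1 Algorithm Overview

The best level and radii in (3) depend on $x$ and are unknown. MLMS does not try to learn them. It finds the design with the smallest lower confidence bound and samples around it at every scale. Each run serves all levels.

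The algorithm works in epochs $j=1,2,\dots$, each with fresh data and parameters
$$K=2^j,\qquad J=\big\lceil\beta^{-1}\log_2(KH/\varepsilon)\big\rceil,\qquad\lambda=\log\big(12\,m\,n_0\,2^{d(J+1)}K^4/\delta\big).$$
Each cell $S$ of depth at most $J$ keeps its own data, consisting of $N(S)$ runs at each of its nodes. The functions $\mathrm{LCB}$ and $\mathcal M$ and the statistic $U_m$ are defined in Section 4.2.

**Algorithm 1 (MLMS).** Input: $\mathcal A,s,H,\varepsilon,\delta$. For $j=1,2,\dots$:

1. **Initialization.** Set every $N(S)$ to zero.
2. For $k=1,\dots,K$:
   - **Searching Stage.** Minimize $\mathrm{LCB}(F,x)$ over cells $F$ of depth $J$ and points $x\in F$. Let $(F_k,x_k)$ be a minimizer and $\ell_k$ the minimum.
   - **Allocation Stage.** For each of the $J+1$ cells $S\supseteq F_k$, make one run at every node of $S$ and increase $N(S)$ by one.
3. **Candidates.** Let $k^*$ maximize $\ell_k$, and use the data of its Searching Stage. For each $l\le m$ and $0\le i\le j$, minimize $\mathcal M(x)$ over all fits $(l,S,S')$ with $N(S')\ge2^i$ and all $x\in S'$. Keep one minimizer, if there is such a fit.
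4. **Verification.** Make $K$ fresh runs at each candidate and compute $U_m$ from them. Let $\hat v$ be the smallest value and $\hat x$ its candidate, with $\hat v=\infty$ if there is no candidate. If $\hat v-\ell_{k^*}\le\varepsilon$, stop and report $(\hat x,\hat v)$.

The algorithm needs neither $\kappa$ nor any noise variance.

### 4.2 Modeling Update in Each Iteration

From $N$ runs at one point, with $t=\sqrt{\lambda/N}$, compute the order statistics
$$U_l=\hat R(\tau_l-t),\qquad Y_l=\hat R(\tau_l+t),\qquad Z_l=\hat R(\tau_l+4t).$$
A *fit* is a triple $(l,S,S')$ with $S'\subseteq S$, $N(S')\ge1600\lambda$ and $N(S)>\lambda/p_l$. The Allocation Stage ensures that $N(S)\ge N(S')$, so all statistics used below are finite. Let $h\le r$ be the sides of $S'$ and $S$. From the data of $S$, form
$$\hat f=\Pi_SY_l,\qquad E=C_1(h/r)^\beta\Big(Hr^s+\max_{\text{nodes of }S}(U_l-Y_l)\Big).$$
From the data of $S'$, form two functions on $S'$:
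$$\mathcal L=\hat f+I_{S'}(Z_l-\hat f)-2E,\qquad\mathcal M=\hat f+I_{S'}(Y_l-\hat f)+E.$$
Finally, $\mathrm{LCB}(F,x)$ is the largest value of $\mathcal L(x)$ over all fits with $F\subseteq S'$, or $-\infty$ if there is none. Non-crossing is what permits this maximum over levels.

The bound $\mathcal L$ is deliberately more conservative than $\mathcal M$. If $\mathcal L$ is nearly tight at the optimum, then $\mathcal M$ is accurate enough to locate a good design.

## 5 MLMS Complexity Analysis

### 5.1 Instance Optimality

The analysis has three steps. First, the certificates are correct on the whole model, without Assumption 3.1. Let $\mathcal G_j$ be the event that all confidence statements of epoch $j$ hold, as specified in Appendix C.

**Lemma 5.1.** *Let $\varepsilon\le H$ and $P\in\mathcal P(\mathcal A)$. Given that epoch $j$ starts, $\mathcal G_j$ fails with probability at most $8^{-j}\delta$. On $\mathcal G_j$, a report made in epoch $j$ satisfies (2). Hence MLMS is $(\varepsilon,\delta)$-valid for $\mathcal A$.*

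Second, MLMS stops once its budget exceeds the screening cost by logarithmic factors.

**Lemma 5.2.** *Let $P$ be regular, $\varepsilon\le\eta H$ and $\varepsilon'=\varepsilon/(11\kappa)$. There is a constant $C$ such that, if $K\ge C\lambda(J+1)\,\mathcal C_{\mathcal A}(\varepsilon')$, then on $\mathcal G_j$ the algorithm stops in epoch $j$.*

Third, there is no cheaper kind of certificate. If (3) fails at one point, all $m$ surfaces can be deformed at once so that they remain smooth and ordered, the optimal value changes, and the allocation barely detects it.

**Lemma 5.3.** *There is $D_0=D_0(d,s,\kappa)$ with the following property. Let $P$ be regular, let $\varepsilon\le\eta H$, and suppose that $\mu$ is not $D_0$-admissible at $\varepsilon$. Then some $P'\in\mathcal P(\mathcal A)$ has optimal value at distance at least $\varepsilon$ from $v^*$ and satisfies*
$$\int\mathrm{KL}(P_x\|P'_x)\,\mu(dx)\le C\,\frac m\gamma\,\log\frac e{\gamma p}\,\big(1+\log^+\mu(\mathcal X)\big).$$

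To state the main theorem, put
$$\Lambda(\varepsilon)=\log\frac{H\,\mathcal C_{\mathcal A}(\varepsilon)\log(1/\delta)}{\gamma\,\varepsilon}.$$

**Theorem 5.4.** *Let $P$ be regular and $0<\varepsilon\le\eta H/4$.*

*(i) Every procedure that is $(\varepsilon,\delta)$-valid for $\mathcal A$, even one designed for $P$, satisfies*
$$\mathbb E_PT\ \ge\ \frac{\gamma}{C\,m\,\Lambda(4\varepsilon)^3}\ \mathcal C_{\mathcal A}(4\varepsilon)\,\log\frac1\delta .$$

*(ii) MLMS is $(\varepsilon,\delta)$-valid for $\mathcal A$ and, with $\varepsilon'=\varepsilon/(11\kappa)$, satisfies*
$$\mathbb E_PT\ \le\ C\,m\,\Lambda(\varepsilon')^3\ \mathcal C_{\mathcal A}(\varepsilon')\,\log\frac1\delta .$$

Both bounds are non-asymptotic, and their constants do not depend on $p$. Since $m\le\gamma^{-1}\log(1/p)$, all prefactors are polylogarithmic when $\gamma$ is bounded below.

### 5.2 The Value of the Lower Levels

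By Theorem 5.4, comparing the optimal budgets of two level sets reduces to comparing their screening costs. One comparison needs a condition on the tail.

**Assumption 5.5.** *Each $Q(x,\cdot)$ is continuously differentiable on $\mathcal I$, and $|\partial_uQ(x,u)|\le\kappa|\partial_uQ(x,u')|$ for all $u,u'\in\mathcal I$ with $u/2\le u'\le2u$.*

Normal, exponential, lognormal and Pareto noise satisfy this with $\kappa$ independent of $p$.

**Theorem 5.6.** *Let $\mathcal A$ be a level set with target $p$.*

*(i) If $s\le2$, then $\mathcal C_{\mathcal A}(\varepsilon)=\mathcal C_{\{p\}}(\varepsilon)$ for every regular instance and every $\varepsilon\le\eta H$.*

*(ii) Under Assumptions 3.1 and 5.5, for every level set $\mathcal A'$ with target $p$ and every $\varepsilon\le\eta H/2$,*
$$\mathcal C_{\mathcal A}(2\varepsilon)\le C\,G(\mathcal A)\,\log(H/\varepsilon)\ \mathcal C_{\mathcal A'}(\varepsilon).$$

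*(iii) Let $s>2$, $\kappa\ge2$ and $G(\mathcal A)\ge e^4$. There are a two-level set $\mathcal A'$ with target $p$, an instance satisfying both assumptions, and $\sigma>0$ with $\log(H/\sigma)\le C\log(1/p)$, such that for all $\varepsilon_1,\varepsilon_2\in(0,\sigma]$,*
$$\mathcal C_{\mathcal A}(\varepsilon_1)\ge\frac{G(\mathcal A)\,(\varepsilon_2/\sigma)^2}{C\log(H/\varepsilon_2)}\ \mathcal C_{\mathcal A'}(\varepsilon_2).$$

Part (iii) allows two tolerances so that the separation survives the constant changes of tolerance in Theorem 5.4. It therefore separates MLMS with levels $\mathcal A'$ from every procedure valid for $\mathcal A$.

For $s>2$, the worst-case price of $\mathcal A$ is thus $G(\mathcal A)$, up to logarithms. This settles the choice of levels.

- The single-level model has $G=1/p$.
- The $m$ ratios $p_{l-1}/p_l$ multiply to $1/p$, so $G\ge p^{-1/m}$. For $m\le\log_2(1/p)$, equality holds exactly for the geometric levels $p_l=p^{l/m}$.
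- Taking $m=\lfloor\log_2(1/p)\rfloor$ geometric levels gives $G\le4$. Further levels then save at most logarithmic factors.
- Wang, Ng and Haskell (2019) use evenly spaced levels. With $p_1=1/2$, these have $G\ge1/(2(m-1)p)$. For $p=10^{-4}$ and $m=4$, this exceeds $1600$, while geometric levels give $G=10$.

## 6 Two Illustrating Examples

We now compute the screening cost on two landscapes. Fix $q\in[p,1/2]$ and a noise scale $\sigma$. Let
$$L(x)=f(x)+\sigma\xi,\qquad\xi\sim\mathrm{Exp}(1),\qquad a=\sigma\big(1+\log(q/p)\big).$$
Each landscape has one deep well, of depth $a$. This depth is chosen so that tail probability $q$ is just small enough to exclude all other designs.

Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,1/4]$ and $\psi=0$ on $[1/2,\infty)$. Put $\chi(z)=(1-|z|^s)\psi(|z|)$, and let $\eta_1=\eta_1(d,s,\kappa)>0$ be small enough.

### 6.1 Many Local Minima

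Let $s>2$ and let $w\ge2$ be an integer. Divide $\mathcal X$ into $M=w^d$ equal cubes, with centres $z_1,\dots,z_M$. Take
$$f(x)=\eta_1Hw^{-s}\sum_{i=1}^d|\cos(\pi wx^{(i)})|^s-a\,\chi\big(w(x-z_1)\big),\qquad\sigma=\eta_1Hw^{-s}p^{3s/(s-2)}.$$

### 6.2 A Plateau

Let $s>0$ and $\sigma\log(3/p)\le2^{-s}\eta_1H$. Let $z_1$ be the centre of $\mathcal X$, and take
$$f(x)=-a\,\chi\big((\eta_1H/a)^{1/s}(x-z_1)\big).$$
Here we put $M=(H/\sigma)^{d/s}$, the number of cells needed to resolve a surface to accuracy $\sigma$.

**Proposition 6.1.** *Both instances are regular and satisfy the inequality in Assumption 5.5 with constant $2$. Suppose that $\mathcal A$ has no element in $(q,e^3q)$, and let $p'$ be its largest element not exceeding $q$. Put $\omega=1$ in Section 6.1 and $\omega=(1-2/s)_+$ in Section 6.2. Then, for $0<\varepsilon\le\sigma$,*
$$\frac\Theta C\le\mathcal C_{\mathcal A}(\varepsilon)\le C\log(H/\varepsilon)\,\Theta,\qquad\text{where}\quad\Theta=\frac{\sigma^2}{p\,\varepsilon^2}+\frac Mq\Big(\frac q{p'}\Big)^{\omega}.$$

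Table 1 is the case $q=1/2$. The first term of $\Theta$ is the cost of estimating one tail quantile, and lower levels do not reduce it. The second is the cost of excluding the rest of the domain. The saving is therefore largest for rugged landscapes at moderate accuracy.

## 7 Conclusion

The budget needed to optimize a tail quantile is governed by the screening inequality (3), and one algorithm attains it on every regular instance. When order is the only link between levels, modelling lower quantiles can give polynomial savings exactly when the surfaces have more than two orders of smoothness. In that case the tail probabilities should be spaced geometrically.

The results have limits. They count simulation runs and not computation, and the constants and logarithms are not optimized. They concern certified procedures on Hölder classes, and they do not analyze the expected-improvement rule of Wang, Ng and Haskell. Since Matérn-$\nu$ sample paths have every Hölder order below $\nu$, the threshold suggests a difference between the common kernels $\nu=3/2$ and $\nu=5/2$, but we have not proved a Bayesian version. Instance optimality without Assumption 3.1(ii) also remains open.

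## Appendix A: Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** We may assume that the threshold in question is finite.

If $\hat R(\tau)>R(x,\tau-t)$, then more than a fraction $\tau^2$ of the runs exceed $R(x,\tau-t)$. Each run does so with probability at most $(\tau-t)^2$.

If $\hat R(\tau)<R(x,\tau+t)$, then at most a fraction $\tau^2$ of the runs are at least $R(x,\tau+t)$. Each run is so with probability at least $(\tau+t)^2$.

Both claims now follow from Chernoff's bound, since the binary relative entropy satisfies $\mathrm{kl}(u,u')\ge(\sqrt u-\sqrt{u'})^2$. ∎

**Lemma 2.2.** Rescale $S$ to the unit cube. Then $[f]_s\le Hr^s$, and $S'$ has side $h/r$. Let $g$ be a Taylor polynomial of $f$ of degree $\lceil s\rceil-1$. Since $\Pi_Sg=g$,
$$f-\hat f=(f-g)+\Pi_S(g-y).$$
Both terms have full Hölder norm of order $s$ at most $C(Hr^s+A)$. So on $S'$, the function $f-\hat f$ is within $C(h/r)^\beta(Hr^s+A)$ of an affine function. The operator $I_{S'}$ reproduces affine functions and does not increase the supremum norm, which gives the claim. ∎

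## Appendix B: Proof of Lemma 3.3

**(i)** Let $b=4(D/\theta)^{1/\beta}$. Let $n(S)$ be the $\mu$-mass of the points within distance $b\cdot\mathrm{side}(S)$ of $S$. At each depth, a point is counted at most $(2b+2)^d$ times. This gives the bound on $\sum_Sn(S)$.

Let $x\in F$ satisfy (3) with level $l$ and radii $h_0\le r_0$.

Suppose first that $h_0/b\ge2^{-J}$. Choose the cells containing $F$ with sides $h\in[h_0/b,2h_0/b)$ and $r\in(r_0/2,r_0]$. Then
$$n(S')\ge\mu(B(x,h_0)),\qquad n(S)\ge\mu(B(x,r_0)),\qquad(h/r)^\beta\le(\theta/D)(h_0/r_0)^\beta .$$
By (3), $\Delta\ge0$ and the left side of (6) is at most $\theta\Delta$.

Otherwise, take $S'=F$ and $S=\mathcal X$. Again $n(S')\ge\mu(B(x,h_0))$, so $\Delta\ge0$. By (5), the left side of (6) is at most $H2^{-J\beta}\le\theta\varepsilon$. Also $(h/r)^\beta\le\theta\varepsilon/H\le\theta$.

**(ii)** Apply (i) with $\theta=1/2$ and the smallest permitted $J$. Place mass $n(S)$ at the centre of each cell $S$. The new measure satisfies (4), and it gives mass at least $n(S)$ to $B(x,\mathrm{side}(S))$ whenever $x\in S$.

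Replacing $c$ by $c-\varepsilon$ raises the left side of (6) by at most $\varepsilon/2$. The result is at most $\Delta+\varepsilon$, which gives (3) at tolerance $2\varepsilon$ with $D=1$. ∎

## Appendix C: Proof of Lemma 5.1

In epoch $j$, attach an independent sequence of $K$ runs to each pair of a cell and one of its nodes. Let $\mathcal G_j$ be the event that
$$R(z,\tau_l+5t)\le Z_l\le R(z,\tau_l+3t),\qquad R(z,\tau_l+2t)\le Y_l\le v_l(z)\le U_l\le R(z,\tau_l-2t)\tag{7}$$
holds for every cell, every node $z$ of it, every level and every sample size $N\le K$, and that the two bounds on $U_m$ hold at every candidate in Step 4.

By Lemma 2.1, each inequality fails with probability at most $e^{-\lambda}$. When a statistic is infinite, its valid side is trivial and its other side is not used, so we omit it from the event. There are at most $6mn_02^{d(J+1)}K+2m(j+1)$ inequalities. Hence $\mathcal G_j$ fails with probability at most $\delta K^{-3}$.

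Consider a fit on $\mathcal G_j$. At the nodes of $S$ we have $|Y_l-v_l|\le U_l-Y_l$. By Lemma 2.2, $\hat f+I_{S'}(v_l-\hat f)$ is within $E$ of $v_l$. Therefore, on $S'$,
$$\mathcal L\le v_l-I_{S'}(v_l-Z_l)-E,\qquad v_l-I_{S'}(v_l-Y_l)\le\mathcal M\le v_l+2E.\tag{8}$$
In particular $\mathcal L\le v_l\le v_m$, so $\ell_k\le v^*$ for all $k$. Also $v_m(\hat x)\le\hat v$. The stopping rule then gives (2). Summing the failure probabilities over $j$ proves validity. ∎

## Appendix D: Proof of Lemma 5.2

Take $\mu$ admissible at $\varepsilon'$ with $\mu(\mathcal X)\le2\mathcal C_{\mathcal A}(\varepsilon')$. Put $c=v^*-\varepsilon'$ and $\theta=1/(6C_1\kappa)$. If the constant in the lemma is large enough, then $H2^{-J\beta}\le\varepsilon/K\le\theta\varepsilon'$, so Lemma 3.3(i) applies, and moreover
$$K>26\lambda\sum_Sn(S).\tag{9}$$
We work on $\mathcal G_j$.

### D.1 The Lower Bound Reaches $v^*-2\varepsilon'$

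Fix an iteration $k$, and let $(l,S,S')$ be given by Lemma 3.3(i) for $(F_k,x_k)$. The surfaces
$$f_-=\underline v_l(\cdot,n(S')),\qquad f_+=\overline v_l(\cdot,n(S))$$
are finite, so $n(S')\ge64$ and $n(S)\ge4/p_l$. Suppose that at the Searching Stage
$$N(S')\ge25\lambda\,n(S')\quad\text{and}\quad N(S)\ge25\lambda\,n(S).\tag{10}$$
Then $(l,S,S')$ is a fit. By (7) and $N(S)\ge N(S')$, we have $Z_l\ge f_-$ at the vertices of $S'$, and $f_-\le Y_l\le U_l\le f_+$ at the nodes of $S$.

Since $f_-(x_k)=c+\Delta\ge c$, Assumption 3.1(ii) gives $f_+-f_-\le A:=\kappa(f_+(x_k)-c)$ everywhere. Thus $E\le C_1(h/r)^\beta(Hr^s+A)$. Positivity of $I_{S'}$, Lemma 2.2 applied to $f_-$, and (6) now give
$$\ell_k\ge\mathcal L(x_k)\ge f_-(x_k)-3C_1(h/r)^\beta(Hr^s+A)\ge c+\Delta-6C_1\kappa\theta(\Delta+\varepsilon')=v^*-2\varepsilon'.$$

So (10) fails in every iteration with $\ell_k<v^*-2\varepsilon'$. Such an iteration increases the counter of some cell $S$ with $n(S)\ge8$ and $N(S)<25\lambda n(S)$. This can happen at most $26\lambda\sum_Sn(S)$ times. By (9), $\ell_{k^*}\ge v^*-2\varepsilon'$.

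### D.2 One Candidate Is Nearly Optimal

Let $x^*$ minimize $v_m$. At iteration $k^*$, some fit $(l,S,S')$ has $x^*\in S'$ and $\mathcal L(x^*)\ge v^*-2\varepsilon'$. By (8),
$$(v_m-v_l)(x^*)+I_{S'}(v_l-Z_l)(x^*)+E\le2\varepsilon',$$
and all three terms are nonnegative. In particular, $v_l-Z_l\le2\varepsilon'$ at some vertex of $S'$. With $t=\sqrt{\lambda/N(S')}$, (7) and Assumption 3.1(ii) give
$$v_m-v_l\le2\kappa\varepsilon',\qquad v_l-R(\cdot,\tau_l+3t)\le2\kappa\varepsilon'\qquad\text{on all of }\mathcal X.$$

Choose $i$ with $2^i\le N(S')<2^{i+1}$. Any sample size $N\ge2^i$ has $2\sqrt{\lambda/N}\le3t$, so its statistic $Y_l$ satisfies $v_l-Y_l\le2\kappa\varepsilon'$. By (8), every fit that competes for the candidate $(l,i)$ therefore has $\mathcal M\ge v_m-4\kappa\varepsilon'$.

The fit above is one of the competitors, and it has $\mathcal M(x^*)\le v^*+4\varepsilon'$. Hence this candidate $\tilde x$ satisfies $v_m(\tilde x)\le v^*+8\kappa\varepsilon'$.

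Finally, (9) gives $K\ge25\lambda\mu(\mathcal X)$. By (7), (4) and Assumption 3.1(ii),
$$\hat v\le\overline v_m(\tilde x,\mu(\mathcal X))\le v_m(\tilde x)+\kappa\varepsilon'.$$
Thus $\hat v-\ell_{k^*}\le11\kappa\varepsilon'=\varepsilon$, and the algorithm stops. ∎

## Appendix E: Proof of Lemma 5.3

Section E.1 turns ordered surfaces into an instance. Section E.2 constructs the surfaces, and Section E.3 verifies their properties.

### E.1 From Surfaces to Distributions

Let $v'_1\le\dots\le v'_m$ be continuous functions. Suppose that a measurable $n:\mathcal X\to[0,\infty)$ satisfies
$$\underline v_l(x,n(x))\le v'_l(x)\le\overline v_l(x,n(x))\quad\text{for all }x,l.\tag{11}$$
We claim that, for every $\zeta\in(0,1/2)$, some instance $P'$ has quantile surfaces $v'_l$ and satisfies
$$\mathrm{KL}(P_x\|P'_x)\le C\,\frac m\gamma\,\log\frac e{\gamma p}\,\min\{1,1/n(x)\}+2\zeta.\tag{12}$$

Fix $x$ and put $p_{m+1}=0$. For $0\le l\le m$, let $\pi_l=p_l-p_{l+1}\ge\gamma p_l$. Partition the line into
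$$K_0=(-\infty,v'_1],\qquad K_l=(v'_l,v'_{l+1}]\ \ (1\le l<m),\qquad K_m=(v'_m,\infty).$$
Let $b_l=P_x(K_l)$. Let $y_l=v'_{l+1}$ for $l<m$, and $y_m=v'_m+1$. Define
$$P'_x=\sum_{l=0}^m\pi_l\big[(1-\zeta)P_x(\cdot\mid K_l)+\zeta\,\mathrm{Dirac}(y_l)\big],$$
where the conditional law is replaced by $\mathrm{Dirac}(y_l)$ if $b_l=0$.

The distribution function of $P'_x$ is at least $1-p_l$ at $v'_l$. To the left of $v'_l$ it is at most $1-p_l-\zeta\pi_{l-1}$. So its quantiles are the $v'_l$. On $K_l$ we have $dP_x/dP'_x\le b_l/((1-\zeta)\pi_l)$, which gives
$$\mathrm{KL}(P_x\|P'_x)\le\sum_lb_l\log(b_l/\pi_l)+2\zeta.$$

Put $a_l=P_x((v'_l,\infty))$ and $t=\min\{1,8n(x)^{-1/2}\}$. We have $|\sqrt{a_l}-\tau_l|\le t$. For a finite limit in (11), this holds because $P_x$ has no atoms. If the lower limit is infinite, then $t=1$. If the upper limit is infinite, then $\tau_l<2n(x)^{-1/2}$.

It follows that $|b_l-\pi_l|\le4t\sqrt{p_l}+2t^2$. Treating the cases $t\ge\sqrt{p_l}$ and $t<\sqrt{p_l}$ separately gives
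$$(\sqrt{b_l}-\sqrt{\pi_l})^2\le\min\big\{|b_l-\pi_l|,\ (b_l-\pi_l)^2/\pi_l\big\}\le36t^2/\gamma.$$

We now use the usual comparison of relative entropy with Hellinger distance:
$$z\log z-z+1\le C(1+\log^+z)(\sqrt z-1)^2,\qquad z\ge0.$$
It holds because the ratio of the two sides extends continuously to $[0,\infty]$. Apply it with $z=b_l/\pi_l\le1/(\gamma p)$, multiply by $\pi_l$ and sum over $l$. This proves (12).

### E.2 Construction of the Surfaces

If (4) fails, take $v'_m=v_m+\varepsilon$, keep the other surfaces, and set $n(x)=\mu(\mathcal X)$. Then (11) holds, and (12) with small $\zeta$ proves the lemma.

Assume now that (4) holds and that some point $x_0$ is not $D_0$-screened, where $D_0=4^s\kappa/\eta$. Write $\mu_h=\mu(B(x_0,h))$ for $0\le h\le1$, and set $n(x)=\mu_{\|x-x_0\|}$.

**Critical radii.** Call a level $l$ *active* if $v_l(x_0)>c$. Level $m$ is active, and so is any level above an active one. For active $l$, define
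$$r_l=\inf\{r\in(0,1]:\ \overline v_l(x_0,\mu_r)-c\le Hr^s\}.$$
By monotonicity and (5), this set is an interval containing $1$. We have $r_l>0$, and $r_l$ is nondecreasing in $l$. By definition,
$$\overline v_l(x_0,\mu_{r_l/2})-c>H(r_l/2)^s.\tag{13}$$
For $r$ in the interval, the maximum in (3) equals $Hr^s$. Use the failure of (3) and let $r$ decrease to $\max\{r_l,h\}$, taking $r=1$ if that maximum is $1$. This gives
$$\underline v_l(x_0,\mu_h)-c\le D_0^{-1}H\max\{r_l,h\}^{s-\beta}h^\beta,\qquad0\le h\le1.\tag{14}$$
The case $h=0$ follows by monotonicity as $h\downarrow0$.

**A reference surface.** If $Q(x_0,3/4)\le c$, continuity gives $u_0\in(p,3/4]$ with $Q(x_0,u_0)=c$, and we set $Q_0=Q(\cdot,u_0)$. Otherwise, set $Q_0=Q(\cdot,3/4)-Q(x_0,3/4)+c$. In both cases, $Q_0(x_0)=c$ and $[Q_0]_s\le\eta H$.

By Assumption 3.1(ii), every difference $W=Q(\cdot,u)-Q_0$ with $u\in\mathcal I$ satisfies, on all of $\mathcal X$,
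$$W\le0\ \text{ if }W(x_0)\le0,\qquad\kappa^{-1}W(x_0)\le W\le\kappa W(x_0)\ \text{ if }W(x_0)>0.\tag{15}$$

**The deformation.** Fix a smooth nondecreasing $\varphi$ on $[0,\infty)$ with $\varphi(z)\le z$ everywhere, $\varphi(z)=z$ for $z\le1$, and $\varphi(z)=2$ for $z\ge3$. It defines a smooth minimum: for $W,b>0$,
$$\min\{W,b\}\le b\,\varphi(W/b)\le\min\{W,2b\}.\tag{16}$$
Put $y=x-x_0$, $b(x)=\eta H|y|^s$ and $W_l=v_l-Q_0$. Leave the inactive levels unchanged. For active $l$, with $\psi$ as in Section 6, set
$$v'_l=Q_0+b\,\varphi(W_l/b)+\eta H\,r_l^{s-\beta}|y|^\beta\,\psi(|y|/r_l),\tag{17}$$
where the middle term is zero at $x_0$.

The middle term pulls every active surface down to $c$ at $x_0$. The last term narrows the dip by using the room that (13) leaves above the surface. Since $v'_m(x_0)=c$, the new optimal value is at most $v^*-\varepsilon$.

### E.3 Order, Indistinguishability and Smoothness

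**Order.** The right side of (17) is nondecreasing in $W_l$ and in $r_l$, so the active surfaces are ordered. They all lie above $Q_0$. By (15), the inactive surfaces lie below $Q_0$.

**The upper inequality in (11).** Only active levels need checking. Let $h=\|y\|\le|y|$. If $|y|>r_l/2$, then $v'_l\le v_l$ by (16). If $|y|\le r_l/2$, then (16), (13) and (15) give
$$v'_l-Q_0\le3\eta Hr_l^s\le\kappa^{-1}H(r_l/2)^s\le\overline v_l(x,\mu_{r_l/2})-Q_0\le\overline v_l(x,\mu_h)-Q_0,$$
provided that $\eta\le2^{-s}/(3\kappa)$.

**The lower inequality in (11).** By (14), (15) and the choice of $D_0$,
$$\underline v_l(x,\mu_h)-Q_0(x)\le4^{-s}\eta H\max\{r_l,h\}^{s-\beta}|y|^\beta.$$
If $|y|\le r_l/4$, the right side is at most the last term of (17), which suffices. If $|y|>r_l/4$, the right side is at most $b(x)$. In that case (16) gives $v'_l\ge\min\{v_l,Q_0+b\}\ge\underline v_l(x,\mu_h)$.

**Smoothness.** The function $|z|^s$ has finite seminorm $[\cdot]_s$ on $\mathbb R^d$, since its top derivatives are smooth off the origin and homogeneous of degree $s-\lceil s\rceil+1$. Hence $|z|^\beta\psi(|z|)$ also has finite seminorm. By scaling, the last term of (17) has seminorm at most $C\eta H$.

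For the middle term, put $g=W_l(x_0)\le2\eta H$ and $\rho=(g/\eta H)^{1/s}$. Define $\tilde W(z)=W_l(x_0+\rho z)/g$. This function lives on a cube of side at least $2^{-1/s}$, takes values in $[1/\kappa,\kappa]$, and has $[\tilde W]_s\le2$. By Taylor's formula and the equivalence of norms on polynomials, its derivatives of order less than $s$ are bounded by $C$.

After this rescaling and division by $g$, the middle term is $|z|^s\varphi(\tilde W/|z|^s)$. Take a smooth $\chi_0$ that equals one near the origin and is supported in $|z|^s\le1/(3\kappa)$. Then
$$|z|^s\varphi(\tilde W/|z|^s)=\tilde W+\chi_0(z)\big(2|z|^s-\tilde W\big)+\Phi(z,\tilde W(z)),$$
where
$$\Phi(z,w)=(1-\chi_0(z))\big(|z|^s\varphi(w/|z|^s)-w\big).$$
The function $\Phi$ is smooth on $\mathbb R^d\times[1/\kappa,\kappa]$ and vanishes for $|z|^s\ge\kappa$. The product and chain rules therefore bound the seminorm of the rescaled term by a constant that does not depend on $\eta$. Undoing the rescaling multiplies this bound by $g\rho^{-s}=\eta H$.

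Altogether, $[v'_l]_s\le C_2\eta H$ with $C_2=C_2(d,s,\kappa)$. We now fix
$$\eta=\min\{1/4,\ 2^{-s}/(3\kappa),\ 1/C_2\}.$$
Then the instance $P'$ of Section E.1 belongs to $\mathcal P(\mathcal A)$.

**Integration.** The set $\{x:n(x)\le t\}$ is empty or an increasing union of balls of mass at most $t$. So its mass is at most $t$, and
$$\int\min\{1,1/n(x)\}\,\mu(dx)\le\int_0^1\min\{\mu(\mathcal X),1/u\}\,du\le1+\log^+\mu(\mathcal X).$$
Integrating (12) and taking $\zeta$ small completes the proof. ∎

## Appendix F: Proof of Theorem 5.4

**(i)** We may assume that $\mathbb E_PT<\infty$. Let $\nu(B)$ be the expected number of runs made in the set $B$ under $P$.

Suppose that $P'\in\mathcal P(\mathcal A)$ has optimal value at distance more than $\varepsilon$ from $v^*$. Let $\mathcal E$ be the event that the procedure stops with $v^*\in[\hat v-\varepsilon,\hat v]$. Its probability is at least $1-\delta$ under $P$ and at most $\delta$ under $P'$.

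Apply the chain rule for relative entropy to the first $\min\{T,t\}$ runs, apply data processing to $\mathcal E\cap\{T\le t\}$, and let $t\to\infty$. This gives
$$\int\mathrm{KL}(P_x\|P'_x)\,\nu(dx)\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac14\log(1/\delta).\tag{18}$$

By Lemma 3.3(ii), for a large enough $C$,
$$M_0:=\frac{\mathcal C_{\mathcal A}(4\varepsilon)}{C\log(H/\varepsilon)}<\mathcal C_{\mathcal A}^{D_0}(2\varepsilon).$$
The measure $\mu=M_0\nu/\mathbb E_PT$ has mass $M_0$, so it is not $D_0$-admissible at $2\varepsilon$. Lemma 5.3 and (18) yield
$$\tfrac14\log\frac1\delta\le\frac{\mathbb E_PT}{M_0}\cdot C\,\frac m\gamma\,\log\frac e{\gamma p}\,(1+\log^+M_0).$$
Since $\mathcal C_{\mathcal A}\ge4/p$, each of $\log(H/\varepsilon)$, $\log(e/(\gamma p))$ and $1+\log^+M_0$ is at most $C\Lambda(4\varepsilon)$. This proves (i).

**(ii)** Write $\mathcal C=\mathcal C_{\mathcal A}(\varepsilon')$ and $\Lambda=\Lambda(\varepsilon')$. From $m\le\gamma^{-1}\log(1/p)$ we get $\log m\le\Lambda$. In epoch $j$, therefore,
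$$J+1\le C(j+\Lambda),\qquad\lambda\le C(j+\Lambda)\log(1/\delta),$$
and the epoch uses at most $Cm(j+\Lambda)2^j$ runs.

Because $\Lambda\ge\log(\mathcal C\log(1/\delta))$, the condition of Lemma 5.2 holds for all $j\ge j_0$, for some $j_0\le C\Lambda$ with $2^{j_0}\le C\Lambda^2\,\mathcal C\log(1/\delta)$. The epochs up to $j_0$ thus use at most $Cm\Lambda^3\,\mathcal C\log(1/\delta)$ runs.

For $j\ge j_0$, epoch $j+1$ starts with probability at most $8^{-j}$, by Lemmas 5.1 and 5.2. The later epochs add at most $Cm\Lambda$ runs in expectation. ∎

## Appendix G: Proof of Theorem 5.6

**(i)** A measure admissible for $\{p\}$ is admissible for $\mathcal A$. Conversely, let $\mu$ be admissible for $\mathcal A$, and let $(l,h,r)$ screen $x$. Since $\beta=s$, the right side of (3) is at least $Hh^s$. By (5), it equals $Hh^s$ for the triple $(m,h,1)$. As $\underline v_m\ge\underline v_l$, this triple also screens $x$.

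**(ii)** Let $\mu$ be admissible for $\mathcal A'$ at $\varepsilon$, and put $\mu'=25G(\mathcal A)\mu$. By Lemma 3.3(ii), it suffices to show that $\mu'$ is $3\kappa$-admissible for $\mathcal A$. Condition (4) is inherited.

Suppose that $\mu$ screens $x$ with tail probability $q\in\mathcal A'$ and radii $h\le r$. Choose $l$ with $p_l\le q<p_{l-1}$. Passing from $(q,\mu)$ to $(p_l,\mu')$ can only raise the lower confidence limit in (3). Put
$$t=\mu(B(x,r))^{-1/2}\le\sqrt q/2,\qquad t'=\mu'(B(x,r))^{-1/2}\le\min\{t/5,\ \tau_l/10\}.$$

If $\sqrt q-\tau_l\le2t'$, then $\tau_l-t'\ge\sqrt q-t$. The upper confidence limit does not increase, so $(l,h,r)$ screens $x$.

Otherwise, $R(x,\tau_l+2t')\ge Q(x,q)>c$. Hence
$$g:=R(x,\tau_l+t')-c\ge R(x,\tau_l+t')-R(x,\tau_l+2t').$$
The intervals $[(\tau_l-t')^2,(\tau_l+t')^2]$ and $[(\tau_l+t')^2,(\tau_l+2t')^2]$ have lengths $4\tau_lt'$ and at least $2\tau_lt'$. Any two points of their union have ratio at most $(12/9)^2<2$. Assumption 5.5 therefore gives $R(x,\tau_l-t')-R(x,\tau_l+t')\le2\kappa g$, and so
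$$\overline v_l\big(x,\mu'(B(x,r))\big)-c\le3\kappa g.$$
If $g\ge Hr^s$, the triple $(l,r,r)$ satisfies (3) with $D=3\kappa$. If $g<Hr^s$, the maximum in (3) is at most $3\kappa Hr^s$, so the triple $(l,h,r)$ does.

**(iii)** Let $l$ attain $G(\mathcal A)$, and put $q=e^{-3}p_{l-1}\ge ep_l$. Use the instance of Section 6.1 with $w=\lceil1/p\rceil$, and take $\mathcal A'=\{q,p\}$. Then $M\ge1/p$ and $\log(H/\sigma)\le C\log(1/p)$. Proposition 6.1 gives
$$\mathcal C_{\mathcal A}(\varepsilon_1)\ge\frac M{Cp_l},\qquad\mathcal C_{\mathcal A'}(\varepsilon_2)\le C\log(H/\varepsilon_2)\,\frac{\sigma^2}{\varepsilon_2^2}\,\frac Mq.$$
The claim follows because $q/p_l=e^{-3}G(\mathcal A)$. ∎

## Appendix H: Proof of Proposition 6.1

In both examples, $Q(x,u)=f(x)+\sigma\log(1/u)$. This gives Assumption 3.1(i)–(ii), and Assumption 5.5 with constant $2$. By scaling and the conditions on $\sigma$, both $[f]_s$ and the range of $Q$ on $\mathcal X\times\mathcal I$ are at most $C\eta_1H$. So the instances are regular for small $\eta_1$.

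The minimum of $f$ is $f(z_1)=-a$. Therefore
$$Q(x,u)-c=f(x)+\sigma+\varepsilon+\sigma\log(q/u).\tag{19}$$

### H.1 Upper Bounds

By Lemma 3.3(ii), applied at $\varepsilon/2$, it suffices to find for each $\varepsilon\le\sigma$ a $D$-admissible measure of mass $C\Theta$, with $D$ constant. We use the fact that, for $n\ge36/p_l$, both confidence limits lie within $3\sigma(np_l)^{-1/2}$ of $v_l$.

**The deep well.** Place mass $36\sigma^2/(p\varepsilon^2)$ at $z_1$. This gives (4). Let $x$ lie in the first cube in Section 6.1, or in the support of $f$ in Section 6.2. Then
$$g:=v_m(x)-c\ge\varepsilon+\eta_1H\|x-z_1\|^s.$$
In Section 6.2 this uses $1-\chi(z)\ge|z|^s$ for $|z|\le1$.

Take $h=r=\max\{\|x-z_1\|,(\varepsilon/H)^{1/s}\}$. Both confidence limits are within $\varepsilon/2\le g/2$ of $v_m(x)$, and $Hr^s\le Cg$. So $x$ is $D$-screened.

**The other wells.** In Section 6.1, add mass $36/p'$ at each $z_i$. For $x$ in cube $i\ne1$, (19) gives
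$$Q(x,p')-c\ge\sigma+\eta_1H\|x-z_i\|^s.$$
The confidence limits at level $p'$ are within $\sigma/2$ of $Q(x,p')$, so the same argument applies.

**The plateau.** In Section 6.2, add $36\Theta$ times Lebesgue measure. At a point with $f(x)=0$, use level $p'$ and the radii
$$h=(q\Theta)^{-1/d}\le r=(p'\Theta)^{-1/d}\le1.$$
The two balls have masses at least $36/q$ and $36/p'$. By (19), the lower limit exceeds $c$ by at least $\sigma-2\sigma\log(7/6)\ge\sigma/2$. The upper limit exceeds $c$ by at most $\sigma(3+\log(q/p'))$.

Now $(h/r)^\beta=(p'/q)^{\beta/d}$, and $Hr^{s-\beta}h^\beta\le\sigma$ by the definition of $\Theta$. So the right side of (3) is at most $C\sigma$, and $x$ is $D$-screened.

### H.2 Lower Bounds

Let $\mu$ be admissible at $\varepsilon$. Since $\overline v_m(x,n)-v_m(x)\ge2\sigma(np)^{-1/2}$, condition (4) gives $\mu(\mathcal X)\ge4\sigma^2/(p\varepsilon^2)$. It remains to obtain the second term of $\Theta$.

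Let $x$ satisfy $f(x)\le\sigma$ and be screened by $(l,h,r)$. Put $n=\mu(B(x,h))\ge64$ and $u=(\tau_l+n^{-1/2})^2$. By (3) and (19),
$$0<Hr^{s-\beta}h^\beta\le\sigma\big(3+\log(q/u)\big).\tag{20}$$
Hence $p_l<u<e^3q$, which forces $p_l\le p'$. The upper limit in (3) is finite, so
$$\mu(B(x,r))\ge4/p'.\tag{21}$$

**Many local minima.** Put $\rho=(\sigma/H)^{1/s}$, so that $w\rho=\eta_1^{1/s}p^{3/(s-2)}$. For small $\eta_1$, we have $\rho\le1/(12w)$ and $f\le\sigma$ on each ball $B(z_i,\rho)$. We claim that each of the $M$ disjoint balls $B(z_i,1/(3w))$ has mass at least $4/p'$.

If some $x\in B(z_i,\rho)$ is screened with $r\le1/(4w)$, the claim follows from (21).

Otherwise, every $x\in B(z_i,\rho)$ is screened with $r>1/(4w)$. Using $\beta=2$ and $u\ge p$ in (20), we get
$$(h/\rho)^2\le(4w\rho)^{s-2}\big(3+\log(1/p)\big)\le p^2$$
for small $\eta_1$. Thus $\mu(B(x,p\rho))\ge64$ for all these $x$. Choose such points at spacing $3p\rho$ along a coordinate direction. They give at least $2/(3p)$ disjoint balls inside $B(z_i,2\rho)$, of total mass more than $4/p\ge4/p'$.

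This proves the claim, and $\mu(\mathcal X)\ge4M/p'$.

**The plateau.** The set $\{f=0\}$ has volume at least $1/2$. The Hardy–Littlewood maximal inequality states that the points $x$ with $\sup_{\rho>0}\rho^{-d}\mu(B(x,\rho))>t$ have total volume at most $C\mu(\mathcal X)/t$. So some $x$ with $f(x)=0$ satisfies $\mu(B(x,\rho))\le C\mu(\mathcal X)\rho^d$ for all $\rho>0$.

At this point, (21) and the definition of $n$ give
$$r^d\ge\frac1{Cp'\mu(\mathcal X)},\qquad h^d\ge\frac n{C\mu(\mathcal X)}.$$
Insert these bounds and $u\ge1/n$ into the $d$th power of (20). This yields $qn>e^{-3}$ and
$$\mu(\mathcal X)^s\ge\frac{M^s}{C\,(p')^{s-\beta}q^\beta}\cdot\frac{(qn)^\beta}{(3+\log(qn))^d}.$$
The last factor is bounded below on $qn>e^{-3}$. Hence $\mu(\mathcal X)\ge C^{-1}(M/q)(q/p')^{1-\beta/s}$, and $1-\beta/s=(1-2/s)_+$. ∎
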